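# On Iterated G-convex Combinations of Gromov Matrices and the Generation of All Tree Topologies from Three Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov method of Ji, Tang and Tay synthesizes candidate trees for network inference by taking G-convex combinations of the Gromov matrices of a few initial trees. We ask how many initial trees are needed before no tree topology is left out. For every number $n\ge3$ of leaves, the answer is three, provided that the initial trees may be chosen and the combinations may be repeated. We give three explicit matrices whose repeated pairwise combinations contain a ball in the space of Gromov matrices with unit diagonal, and hence reach all $(2n-3)!!$ rooted binary topologies. Two matrices never reach all of them, and reach at most a fraction $2/\sqrt{n-1}$. We also study the number of rounds of combination, allowing any number of matrices in each combination. To obtain the off-diagonal part of every Gromov matrix up to scaling and shifting, $\Theta(n)$ initial matrices are necessary and sufficient for one round, ten suffice for two rounds, and three suffice for three rounds.

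**Index Terms.** Gromov matrix, G-convex combination, tree topology, convex hull, single linkage

## I. Introduction

Many estimators for diffusion on a network take a rooted tree as input, while the tree that the diffusion followed is unknown. There are too many candidates to examine one by one. The Gromov method of Ji, Tang and Tay [1] deals with this as follows:

1. A few initial trees, such as breadth-first search (BFS) trees, are encoded by their Gromov matrices.
2. The matrices are averaged, and entries of the average are raised until it again represents a tree. The result is called a *G-convex combination*.
3. The estimator is evaluated on the trees so obtained.

The second step can be applied to its own outputs, as it is in [1, Sec. IV-B]. Even so, some trees may remain out of reach.

**Example 1.** Take two trees with leaves $0,1,2$. Suppose that $0,1$ are siblings in the first and $1,2$ are siblings in the second. Both Gromov matrices satisfy $M(0,2)\le\min\{M(0,1),M(1,2)\}$. Averaging preserves this inequality, and so does raising $M(0,2)$ to the minimum on the right. Hence no sequence of combinations yields the third binary tree.

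In this paper, we ask how many initial trees are needed to avoid every such obstruction. There are $(2n-3)!!$ rooted binary topologies on $n$ labeled leaves, so one may expect the answer to grow with $n$. It does grow, linearly, if only one round of combination is allowed. With a second round it is at most ten, and with a third it is exactly three. These are statements about suitably chosen initial trees. We make no claim about trees sampled from a given network.

Up to a change of sign, the raising step is single linkage clustering [2]. Gasparovic et al. [3, Cor. 3.3] proved that applying it along a line segment gives a geodesic between labeled merge trees in the entrywise $\ell_\infty$ metric. Our Theorem 1 is therefore a statement about geodesic triangles, and the closest earlier result that we know is due to Lin, Sturmfels, Tang and Yoshida [4]. They work in the space of equidistant trees modulo shifts, which has dimension $n-2$. For even $n$, they construct Billera–Holmes–Vogtmann triangles of dimension at least $(n-2)/2$ [4, Cor. 14], whereas tropical triangles have dimension at most two. The geodesics considered here differ from both kinds. Our triangle has full dimension, and it has full dimension within every binary topology.

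Large hulls of small sets also occur in generic Riemannian manifolds [5] and in nonpositive curvature [6], [7]. An algebraic relative of our question is the theorem that finite partition lattices are generated by four elements under meet and join [8], [9]. We follow that literature in first generating the objects in which only one pair is merged. We also borrow the use of squared polynomials to select prescribed points from the theory of cyclic polytopes [10].

Section II describes iterated combinations in terms of a closure operator. Section III gives the three generators, and Section IV treats two generators. Section V studies the number of rounds, and Section VI concludes. Three longer constructions are placed in the appendices.

*Notations:* Throughout, $n\ge3$, $m=n-1$, $V=\{0,\dots,m\}$ and $W=V\setminus\{0\}$. An *array* is a real function on the unordered pairs of distinct elements of $V$. The array of a symmetric matrix is its off-diagonal part. Arrays are compared entrywise, and a real number also denotes a constant array. For $U\subset V$, the array $\delta_U$ equals $1$ on pairs inside $U$ and $0$ elsewhere. We write $\delta_{ij}$ and $\delta_{0ij}$ when $U=\{i,j\}$ and $U=\{0,i,j\}$. A pair *crosses* $U$ if exactly one of its elements is in $U$. The *row* $0$ of an array $X$ is $(X(0,i))_{i\in W}$.

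## II. Iterated G-convex Combinations and the Max-min Closure

Let $T$ be a weighted tree with base vertex $s$, and with other marked vertices indexed by $V$. Its Gromov matrix $M$ records in $M(i,j)$ the length of the common part of the paths $[s,i]$ and $[s,j]$. By [1, Thm. 1], a symmetric matrix is a Gromov matrix if and only if its entries are non-negative, its diagonal is positive, $M(i,i)\ge M(i,j)$ for all $i,j$, and its array $X$ satisfies the *three-point condition*

$$X(i,j)\ge\min\{X(i,l),X(l,j)\}\quad\text{for distinct } i,j,l. \tag{1}$$

We call any array satisfying (1) a *tree array*, allowing negative entries. Each $\delta_U$ is a tree array. So is any array of the form $\min\{y_i,y_j\}$. In particular, for $f\in\mathbb R^W$ we have the tree array $C(f)$ given by

$$C(f)(0,i)=f_i,\qquad C(f)(i,j)=\min\{f_i,f_j\}\qquad(i,j\in W).$$

It describes a caterpillar in which leaf $i$ branches off the path $[s,0]$ at depth $f_i$.

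The *closure* of an array $X$ is

$$\overline X(i,j)=\max_P\min_{e\in P}X(e),$$

where $P$ ranges over the paths from $i$ to $j$ in the complete graph on $V$. We write $X\oplus Y=\overline{X+Y}$. The following facts are standard. Part (d) is the leaf insertion used in the proof of [1, Thm. 1].

**Lemma 1.** *Let $X$ be an array.*

*(a) $\overline X$ is the smallest tree array that is at least $X$. Moreover, $\overline{aX+c}=a\overline X+c$ for $a\ge0$ and $c\in\mathbb R$.*

*(b) For $\emptyset\ne U\subsetneq V$, the arrays $X$ and $\overline X$ have the same maximum over the pairs crossing $U$.*

*(c) If row $0$ of $X$ is $f$ and $X\le C(f)$, then $\overline X=C(f)$. In particular, $C(f)\oplus C(g)=C(f+g)$.*

*(d) Let $N$ be a tree array. For each $j\in W$, let $\pi(j)$ maximize $N(i,j)$ over $i<j$. If $X\le N$ with equality on all pairs $\{\pi(j),j\}$, then $\overline X=N$.*

*Proof.* Concatenating paths shows that $\overline X$ satisfies (1). Applying (1) along a path shows that every tree array above $X$ is above $\overline X$. The formula in (a) is immediate from the definition. For (b), a path from $U$ to its complement uses a crossing pair. For (c), use (a) and the paths $i,0,j$.

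In (d), we have $\overline X\le N$ by (a). We prove $\overline X(i,j)\ge N(i,j)$ for $i<j$ by induction on $j$. This is clear if $i=\pi(j)$. Otherwise $N(\pi(j),j)\ge N(i,j)$, so (1) gives $N(i,\pi(j))\ge N(i,j)$. Therefore

$$\overline X(i,j)\ge\min\{\overline X(i,\pi(j)),\overline X(\pi(j),j)\}\ge N(i,j).\qquad\blacksquare$$

The procedure of [1, Sec. IV-A] starts from a convex combination of Gromov matrices, with array $X$. It raises entries that violate (1) to the right side of (1) until no violation remains. By Lemma 1(a), every intermediate array lies between $X$ and $\overline X$. Thus a G-convex combination keeps the averaged diagonal and has array $\overline X$.

The *clusters* of a tree array $X$ are the connected components of the graphs $\{e:X(e)\ge t\}$ on $V$, for $t\in\mathbb R$. Ordered by inclusion, they form a rooted tree with leaf set $V$, which is the *topology* of $X$. Replacing $X$ by $aX+c$ with $a>0$ preserves the topology and the ratios between the lengths of inner edges.

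**Definition 1.** For a set $\mathbf M$ of Gromov matrices, let $\mathcal G^0(\mathbf M)=\mathbf M$. Let $\mathcal G^{r+1}(\mathbf M)$ consist of the G-convex combinations of finitely many members of $\mathcal G^r(\mathbf M)$. The union of these sets is the *hull* of $\mathbf M$, and $\mathbf M$ *reaches* the topologies that occur in its hull.

We call $\mathbf M$ *$r$-universal* if every tree array has the form $aY+c$, where $a\ge0$, $c\in\mathbb R$, and $Y$ is the array of a member of $\mathcal G^r(\mathbf M)$. The least size of an $r$-universal set is denoted by $g_r(n)$.

Without the shift $c$, the question has a trivial obstruction. Closure never lowers an entry, so a positive multiple of $\delta_{ij}$ can only come from initial matrices whose arrays vanish on all other pairs. This would force $\binom n2$ initial matrices.

For a set $\mathcal X$ of tree arrays, let $K(\mathcal X)$ be the convex cone generated by $\mathcal X$ and the constants $\pm1$. Put

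$$\Gamma(\mathcal X)=\{\overline S:S\in K(\mathcal X)\}.$$

If $\mathcal X$ is the set of arrays of $\mathbf M$ and $r\ge1$, then Lemma 1(a) shows that $\Gamma^r(\mathcal X)$ is exactly the set of arrays $aY+c$ in Definition 1. Any finite set of tree arrays can be scaled and shifted into $[1/4,1/2]$ and then given a unit diagonal. We may therefore construct universal sets by working with $\Gamma$ alone.

## III. Generation from Three Gromov Matrices

Our generators are two caterpillars with opposite leaf orders, and a tree that separates leaf $0$ from the others. The third tree serves to slide leaf $0$ along either caterpillar. Write $Z=\delta_W-1$, which equals $-1$ in row $0$ and vanishes elsewhere.

**Lemma 2.** *Let $x_1<\dots<x_m$ and $p\in W$. Then $P_p=C(x)\oplus(x_m-x_p)Z$ is given by*

$$P_p(0,i)=\min\{x_p,x_i\},\qquad P_p(i,j)=\min\{x_i,x_j\}\qquad(i,j\in W).$$

*Proof.* The displayed array is a tree array. It dominates $C(x)+(x_m-x_p)Z$, and agrees with it inside $W$ and on $\{0,m\}$. The remaining values are attained along the paths $0,m,i$. $\blacksquare$

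**Theorem 1.** *Let $M_1,M_2,M_3$ be the Gromov matrices with unit diagonal and arrays*

$$C\big((i/n)_{i\in W}\big),\qquad C\big((1-i/n)_{i\in W}\big),\qquad\tfrac12\delta_W.$$

*Put $c_n=\frac12-\frac1{6n}$. Every Gromov matrix with unit diagonal and off-diagonal entries in $[c_n,\,c_n+\frac1{12n^2}]$ can be obtained from $M_1,M_2,M_3$ by $O(n)$ G-convex combinations, each of two matrices.*

*Proof.* Apply the map $X\mapsto n(X-\frac12)$ to all arrays. It commutes with G-convex combination. With $x_i=i-n/2$, the generators become

$$A=C(x),\qquad B=C(-x),\qquad\tfrac n2Z.$$

Let $H$ be the set of arrays obtained from these by repeated pairwise combinations. We say that $X$ *has cost* $w\ge0$ if $X\in wH$. By Lemma 1(a), costs add under $\oplus$ and scale under multiplication by non-negative numbers. Since $0=\frac12A\oplus\frac12B\in H$, an array of cost $w$ also has every larger cost. The arrays $A$ and $B$ have cost $1$, and $Z$ has cost $2/n$.

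*Step 1: pairs containing $0$.* For $p\in W$, Lemma 2 gives

$$(P_p+B)(0,i)=-\max\{i-p,0\},\qquad(P_p+B)(i,j)=-|i-j|\qquad(i,j\in W).$$

This array is at most $\delta_{\{0,\dots,p\}}-1$. Equality holds on $\{0,i\}$ for $i\le p$, and on $\{i-1,i\}$ for $i>p$. By Lemma 1(d),

$$P_p\oplus B=C(\mathbf 1_{[1,p]})-1, \tag{2}$$

where $\mathbf 1_{[1,p]}$ is an indicator vector. This array has cost $2+2(m-p)/n$.

The reflection $i\mapsto n-i$ of $W$ exchanges $A$ and $B$ and fixes $Z$. Hence $C(\mathbf 1_{[p,m]})-1$ has cost $2+2(p-1)/n$. Combining it with (2) by Lemma 1(c), we find that

$$\delta_{0p}-1\quad\text{has cost}\quad 6-4/n. \tag{3}$$

*Step 2: all pairs.* The array $(\delta_{01}-1)+Z$ is at most $-1$, with equality on a connected spanning graph. Its closure is therefore the constant $-1$, which has cost $6$.

For distinct $i,j\in W$, we have $(\delta_{0i}-1)\oplus(\delta_{0j}-1)=\delta_{0ij}-2$. Adding $Z$ gives the value $-1$ on $\{i,j\}$, the value $-3$ on $\{0,l\}$ for $l\ne i,j$, and $-2$ elsewhere. The closure is $\delta_{ij}-2$. For pairs containing $0$, we instead combine (3) with the constant $-1$. In both cases,

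$$\delta_{ij}-2\quad\text{has cost}\quad12\qquad(i,j\in V,\ i\ne j). \tag{4}$$

*Step 3: the target.* The target array has become $N-\frac16$, where $N$ is a tree array with entries in $[0,\frac1{12n}]$. Choose $\pi$ as in Lemma 1(d). Put $a_j=N(\pi(j),j)$ and $a=\sum_ja_j$, so that $a<\frac1{12}$.

Let $N_j$ agree with $N$ inside $\{0,\dots,j\}$ and vanish elsewhere. It is a tree array for which $\pi$ remains a valid choice. Lemma 1(d) gives

$$N_j=N_{j-1}\oplus a_j\delta_{\pi(j)j},\qquad N_0=0,\quad N_m=N.$$

By (4), the array $N-2a$ has cost $12a$. The constant $-(\frac16-2a)$ has cost $1-12a$. Hence $N-\frac16\in H$. Each $j$ required a bounded number of combinations, which gives the count $O(n)$. $\blacksquare$

Every tree array can be scaled and shifted into the interval of Theorem 1. This has the following consequence.

**Corollary 1.** *The matrices $M_1,M_2,M_3$ reach every topology on $V$, with any prescribed ratios between the lengths of inner edges.*

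The three trees can be realized as BFS trees spanning $V$ in one unweighted graph. Multiply their lengths by $2n$, subdivide them into unit edges, and glue them along $V\cup\{s\}$. All leaves have depth $2n$, so the gluing changes no distance from $s$.

**Example 2.** For $n=4$, the matrices $4M_1$, $4M_2$ and $4M_3$ are

$$\begin{bmatrix}4&1&2&3\\1&4&1&1\\2&1&4&2\\3&1&2&4\end{bmatrix},\qquad
\begin{bmatrix}4&3&2&1\\3&4&2&1\\2&2&4&1\\1&1&1&4\end{bmatrix},\qquad
\begin{bmatrix}4&0&0&0\\0&4&2&2\\0&2&4&2\\0&2&2&4\end{bmatrix}.$$

Combine $M_1$ and $M_3$ with weights $(2/3,1/3)$, and combine the result and $M_2$ with weights $(3/5,2/5)$. The resulting array is $1/2$ inside $\{0,1,2\}$ and $2/5$ elsewhere. This is (2) with $p=2$: the two caterpillars have cancelled, apart from one cluster.

## IV. Generation from Two Gromov Matrices

The source identification experiment of [1, Sec. V-B] starts from two BFS trees and a diagonal matrix. We show that such a set always has an obstruction like that of Example 1.

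**Theorem 2.** *Let $\mathbf M$ consist of two Gromov matrices and any number of diagonal Gromov matrices.*

*(a) Some pair of leaves is a cluster of no member of the hull of $\mathbf M$.*

*(b) The set $\mathbf M$ reaches at most $2^{n-1}(n-2)!$ binary topologies. This is at most a fraction $2/\sqrt{n-1}$ of all binary topologies.*

*Proof.* Let $X_1,X_2$ be the two arrays, and let $\mu$ be the smallest entry of $X_2$. By (1), the graph $\{e:X_2(e)>\mu\}$ is a disjoint union of at least two cliques. Let $U$ be a smallest one. Then $|U|\le n/2$, and $X_2=\mu$ on all pairs crossing $U$. Choose $u\in U$ and $v\notin U$ so that $X_1(u,v)$ is as large as possible. Both arrays, and all constant arrays, satisfy

$$X(u,v)\ge X(e)\quad\text{for every pair } e \text{ crossing } U. \tag{5}$$

Convex combination preserves (5), and so does closure by Lemma 1(b). Thus (5) holds throughout the hull.

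As $n\ge3$, some other crossing pair contains $u$ or $v$. By (5), that pair is never a cluster. This proves (a).

For (b), suppose that $X$ satisfies (5) and has a binary topology. Let $I\ni u$ be the child of the smallest cluster containing $u$ and $v$. Every pair inside $I$ has value greater than $X(u,v)$, so (5) forces $I\subset U$. If $|I|=b$, there are $\binom{|U|-1}{b-1}$ choices for $I$. There are at most $2^{b-1}(b-1)!$ binary topologies on $I$.

After $I$ is contracted to the leaf $u$, we have a binary topology on $q=n-b+1$ leaves in which the sibling cluster of $u$ contains $v$. To count these, start from the tree on $\{u,v\}$ and insert the other leaves in a fixed order. A tree with $l$ leaves has $2l-1$ edges at which to insert, counting an edge above the root. Exactly one of them, the edge ending at $u$, destroys the property, and later insertions cannot restore it. The count is therefore $\prod_{l=2}^{q-1}(2l-2)=2^{q-2}(q-2)!$.

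The number of binary topologies reached is consequently at most

$$2^{n-2}\sum_{b=1}^{|U|}\binom{|U|-1}{b-1}(b-1)!\,(n-b-1)!
=2^{n-2}(n-2)!\sum_{b=1}^{|U|}\prod_{l=0}^{b-2}\frac{|U|-1-l}{n-2-l}.$$

Each factor in the product is at most $1/2$, so the last sum is at most $2$. Finally,

$$\frac{2^{n-1}(n-2)!}{(2n-3)!!}=2\prod_{l=1}^{n-2}\frac{2l}{2l+1}\le2\prod_{l=1}^{n-2}\sqrt{\frac l{l+1}}=\frac2{\sqrt{n-1}}.\qquad\blacksquare$$

The obstruction cannot be removed, but it can be confined to two auxiliary leaves.

**Theorem 3.** *There are two Gromov matrices indexed by $V\cup\{y,z\}$ with the following property. Every tree array on $V$ has the form $aY|_V+c$, where $a\ge0$, $c\in\mathbb R$, and $Y$ is the array of a member of their hull. These two matrices reach at least $(2n-3)!!$ binary topologies on their $n+2$ leaves.*

*Proof.* See Appendix A. $\blacksquare$

Applying Theorem 3 with $n-2$ in place of $n$ shows that the best fraction for two generators decays polynomially.

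**Corollary 2.** *For $n\ge5$, the largest fraction of binary topologies reached by two $n\times n$ Gromov matrices lies between $1/(4n^2)$ and $2/\sqrt{n-1}$.*

## V. The Number of Rounds

We now limit the number of rounds, and allow each combination to involve any finite number of matrices. For two or more rounds, our constructions rest on the following observation.

**Lemma 3.** *Suppose that a set $\mathcal X$ of tree arrays contains $\delta_W$, all $\delta_{0i}$, and all $\delta_{0ij}$, where $i,j\in W$. Then $K(\mathcal X)$ is the space of all arrays. Hence $\Gamma(\mathcal X)$ contains every tree array.*

*Proof.* For distinct $i,j\in W$,

$$\delta_{ij}=\delta_{0ij}+\delta_W+\sum_{l\in W\setminus\{i,j\}}\delta_{0l}-1.$$

Thus $K(\mathcal X)$ contains all non-negative arrays, as well as all constants. $\blacksquare$

**Theorem 4.** *For $n\ge3$, the following hold.*

*(a) $g_r(n)=3$ for every $r\ge3$.*

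*(b) $3\le g_2(n)\le10$.*

*(c) $n-2\le g_1(n)\le3n-2$. Even to obtain just the binary topologies in one round, at least $(\frac13-o(1))n$ matrices are needed as $n\to\infty$.*

*Proof.* Theorem 2(a) gives $g_r(n)\ge3$ for all $r$. The upper bound in (b) is proved in Appendix B, and (c) is proved in Appendix C.

For (a), we use the three shapes of Theorem 1 with a different spacing. Let

$$x_i=2^i,\qquad A=C(x),\qquad B=C(-x),\qquad\mathcal X=\{A,B,\delta_W\}.$$

For $p\in W$, define $h_p\in\mathbb R^W$ by $h_p(i)=\min\{x_p,x_i\}$. These vectors form a basis, because $h_1$ is a non-zero constant and $h_p-h_{p-1}$ is a positive multiple of $\mathbf 1_{[p,m]}$.

*First round.* By Lemma 2, $\Gamma(\mathcal X)$ contains an array whose row $0$ is $h_p$. To obtain the opposite sign, put $\beta=x_p$ and $S=(\beta+1)A+B+\beta\delta_W$. Then $S(0,i)=\beta x_i$. For $1\le i<j$,

$$S(i,j)=\beta x_i+\beta-(x_j-x_i)\le\beta x_i+\beta-x_i\le\beta x_j,$$

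and the first inequality is an equality when $j=i+1$. Applying Lemma 1(b) with $U=\{i\}$ gives

$$\overline S(0,i)\le\beta x_i+\max\{\beta-x_i,0\}.$$

This bound is attained by the pair $\{0,i\}$ if $i\ge p$, and by the path $0,i+1,i$ if $i<p$. Row $0$ of $\overline S+\beta B-\beta$ is therefore $-h_p$. It follows that every $f\in\mathbb R^W$ is row $0$ of some $S_f\in K(\Gamma(\mathcal X))$.

*Second round.* The array $A+B$ vanishes in row $0$ and equals $-|x_i-x_j|<0$ inside $W$. For large $L$, we thus have $S_f+L(A+B)\le C(f)$, with row $0$ still equal to $f$. By Lemma 1(c), $C(f)\in\Gamma^2(\mathcal X)$ for every $f$.

*Third round.* Taking $f$ to be an indicator vector gives $\delta_{0i}$ and $\delta_{0ij}$. Hence Lemma 3 applies to $\Gamma^2(\mathcal X)$, and $\Gamma^3(\mathcal X)$ contains every tree array. $\blacksquare$

Although the proof uses exact cancellations, its conclusion survives perturbation.

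**Corollary 3.** *The $3$-universal triples contain a non-empty open subset of the space of triples of $n\times n$ Gromov matrices.*

*Proof.* In the proof above, each of the finitely many arrays required by Lemma 3 is a fixed two-round expression in the generators. Such expressions are continuous. These arrays and the constants $\pm1$ have the origin in the interior of their convex hull, and this remains true under small perturbations. $\blacksquare$

## VI. Conclusion

Three suitably chosen trees reach every topology under repeated G-convex combination, and two never do. Up to scaling and shifting, the number of generators needed for all tree arrays falls from $\Theta(n)$ to a constant as soon as a second round is allowed. We have not determined the exact value of $g_2(n)$, the exponent in Corollary 2, or the largest possible width of the interval in Theorem 1. It also remains to find out which networks contain a small universal set among their own BFS trees.

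## Appendix A: Proof of Theorem 3

Let $x_i=i$. We define two tree arrays on $V\cup\{y,z\}$.

- On $V$, let $X_1(0,i)=-1$ and $X_1(i,j)=\min\{i,j\}$ for $i,j\in W$. Add $y$ as a copy of $0$ and $z$ as a copy of $m$, with $X_1(0,y)=X_1(m,z)=m+1$. All other entries involving a copy are inherited from the original.
- Let $X_2=C(-x)$ on $V$, let $X_2(y,z)=m+1$, and let $X_2=-(m+3)$ on the pairs crossing $V$.

The set $\mathcal Y=\bigcup_r\Gamma^r(\{X_1,X_2\})$ is closed under $\Gamma$.

The array $2X_1+X_2$ equals $m-1$ on each edge of the path $0,y,z,m$. It equals $i-1$ on $\{i,i+1\}$ for $1\le i<m$. Moreover, all its entries involving a given $i\in W$ are at most $i-1$, and all its entries crossing $V$ are at most $m-1$. Let $R$ be its closure. The path $0,y,z,m,m-1,\dots,1$ and Lemma 1(b) give

$$R|_V=C(x)-1,\qquad R\le m-1\ \text{ on the pairs crossing } V.$$

Next, $R+X_2$ is at most $-1$ on $V$, with equality on $\{0,i\}$ for $i\in W$. It is at most $-4$ on the pairs crossing $V$, and at least $2m$ on $\{y,z\}$. Hence

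$$Q=(R\oplus X_2)+1\in\mathcal Y$$

vanishes on $V$, is negative on the pairs crossing $V$, and is positive on $\{y,z\}$.

Let $S\in K(\mathcal Y)$. For large $L$, the entries of $S+LQ$ crossing $V$ are smaller than all its other entries. Its closure then restricts on $V$ to $\overline{S|_V}$, and has both $V$ and $\{y,z\}$ as clusters. Therefore the set $\mathcal Y|_V$ of restrictions is closed under $\Gamma$.

This set contains $C(x)$ and $C(-x)$. The array $(X_1+X_2)|_V$ equals $-1-i$ on $\{0,i\}$ and $-|i-j|$ inside $W$. Its closure is $\delta_W-2$, so $\mathcal Y|_V$ contains $\delta_W$ as well. By Theorem 1, $\mathcal Y|_V$ contains every tree array on $V$.

Finally, adding $LQ$ once more extends each binary topology on $V$ by attaching the cluster $\{y,z\}$ at a new root. This gives $(2n-3)!!$ distinct binary topologies. $\blacksquare$

## Appendix B: Proof of Theorem 4(b)

Let $\mathcal P$ be the four-dimensional space of real polynomials of degree at most four that vanish at $0$. It contains $q(t)=1-(t-1)^4$. In the affine hyperplane $\{p\in\mathcal P:p(1)=1\}$, choose a tetrahedron with centroid $q$. Its vertices $q_1,\dots,q_4$ form a basis of $\mathcal P$ in which $q$ has positive coordinates.

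For distinct real numbers $t_1,\dots,t_m$ and $i,j\in W$, possibly equal, put

$$p_{ij}(t)=(t_it_j)^2-(t-t_i)^2(t-t_j)^2\in\mathcal P.$$

These polynomials tend to $q$ as all the $t_l$ tend to $1$. Fix the $t_l>0$ so close to $1$ that all $q_k(t_l)$ are positive and every $p_{ij}$ has positive coordinates.

For $k\in\{1,\dots,4\}$ and $b\in\{0,1\}$, define $f_{k,b}\in\mathbb R^W$ by $f_{k,b}(l)=q_k(t_l)$ if $l\equiv b\pmod2$, and $f_{k,b}(l)=0$ otherwise. Let $\mathcal X$ consist of the eight arrays $C(f_{k,b})$ and the two arrays

$$D_b=\sum_{1\le l<m,\ l\equiv b\ (\mathrm{mod}\ 2)}\delta_{l,l+1}.$$

A non-negative array supported on a matching satisfies (1), so these are all tree arrays. We have $D_0\oplus D_1=\delta_W$.

Fix $i,j\in W$, possibly equal, and write $p_{ij}=\sum_k\lambda_kq_k$. The numbers $p_{ij}(t_l)$ attain their maximum $\tau=(t_it_j)^2$ exactly at $l\in\{i,j\}$. Choose $\sigma\in(0,\tau)$ at least as large as all the other values, and put

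$$S=\sum_{k,b}\lambda_kC(f_{k,b})+\sigma(D_0+D_1).$$

Its entries are as follows, for distinct $l,l'\in W$.

- $S(0,l)=p_{ij}(t_l)$.
- If $l,l'$ have the same parity, then $S(l,l')\le\min\{p_{ij}(t_l),p_{ij}(t_{l'})\}$.
- If they have opposite parity, then $S(l,l')=\sigma$ when $|l-l'|=1$, and $S(l,l')=0$ otherwise.

Thus $S\le\sigma+(\tau-\sigma)\delta_{\{0,i,j\}}$. The pairs with $S\ge\sigma$ connect $V$, and $S(0,i)=S(0,j)=\tau$. Consequently,

$$\overline S=\sigma+(\tau-\sigma)\delta_{\{0,i,j\}}.$$

Lemma 3 now applies to $\Gamma(\mathcal X)$, which proves $g_2(n)\le10$. $\blacksquare$

## Appendix C: Proof of Theorem 4(c)

*Upper bound.* We write pairs as $(i,j)$ with $i<j$. For $b\in W$, let $G_{b,0}=\delta_{\{0,\dots,b\}}$. Let $G_{b,1}(i,j)$ equal $i$ if $j\le b$, and $0$ otherwise. These are tree arrays. With $G_{0,l}=0$, the differences $G_{b,l}-G_{b-1,l}$ show that they span all arrays that are affine in $i$ for each fixed $j$.

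It suffices to generate tree arrays $N$ with entries in $[0,1]$. Choose $\pi$ as in Lemma 1(d), and put

$$S_N(i,j)=N(\pi(j),j)-(i-\pi(j))^2.$$

This equals $N(i,j)$ when $i=\pi(j)$, and is at most $0$ otherwise. Hence $\overline{S_N}=N$. With $F(i,j)=-i^2$, we can write

$$S_N=F+\sum_{b,l}\lambda_{b,l}G_{b,l},$$

where $|\lambda_{b,l}|\le\Lambda$ for some $\Lambda$ depending only on $n$.

Choose $c$ so that $F'=F-\Lambda\sum_{b,l}G_{b,l}+c$ is non-negative. The residues of $i+j$ modulo $n$ partition the pairs into $n$ matchings. Let $F'_\rho$ agree with $F'$ on the matching with residue $\rho$ and vanish elsewhere. The $F'_\rho$ are tree arrays independent of $N$, and

$$S_N=\sum_\rho F'_\rho+\sum_{b,l}(\lambda_{b,l}+\Lambda)G_{b,l}-c.$$

All generators have non-negative coefficients here, so $g_1(n)\le n+2(n-1)$.

*Lower bounds.* Let $|\mathcal X|=k$. Each entry of $\overline S$ is an entry of $S$. Hence $\Gamma(\mathcal X)$ lies in a finite union of linear spaces of dimension at most $k+1$. If it contains every $C(f)$, its projection to row $0$ is all of $\mathbb R^{n-1}$. This requires $k\ge n-2$.

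For the last assertion, the topology of $\overline S$ is determined by the signs of the differences between entries of $S$. These differences are at most $L=n^4$ linear forms in the $k$ weights. The largest number $\nu(L,k)$ of sign patterns of such forms satisfies

$$\nu(L,k)\le\nu(L-1,k)+2\nu(L-1,k-1),$$

because a face cut by a new hyperplane splits into three and leaves one face on that hyperplane. By induction, for $1\le k\le L$,

$$\nu(L,k)\le\sum_{l=0}^k2^l\binom Ll\le(2eL/k)^k.$$

If $k\le\gamma n$ for a fixed $\gamma\in(0,1/3)$, this is at most $n^{(3\gamma+o(1))n}$. For large $n$, that is smaller than $(2n-3)!!=n^{(1+o(1))n}$. $\blacksquare$
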